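\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cML}{c_{\mathrm{ML}}}
\newcommand{\cB}{c_{\mathrm{Bayes}}}

\title{Asymptotic Limits of Structured Estimation\\ for Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
When the joint distribution of $n$ latent labels is estimated in a regular hierarchical model, the Bayes method has a smaller Kullback-Leibler error than the maximum likelihood method. Its output couples all the labels, and in practice it is often replaced by a distribution with a simpler dependence structure. This paper asks how much of the advantage can survive the replacement. We prove that none of it survives in a Markov random field or a Bayesian network on the labels with $o(n^2)$ edges, even if the graph is chosen from the data and the potentials are arbitrary. The order $n^2$ is sharp, and for Bayesian networks on data-independent graphs we find the optimal error at every edge density. We also find the optimal error when the labels are drawn in $R$ adaptive parallel rounds; it runs from the trace formula of the maximum likelihood method to the log-determinant formula of the Bayes method. As a special case, the results confirm, at almost every parameter, Yamazaki's conjecture that the variational Bayes method does not reach the Bayes accuracy.
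\end{abstract}

\section{Introduction}

In a hierarchical model such as a mixture, every observation carries a label that is not observed. Unsupervised learning aims to recover these labels, and a probabilistic method answers with a joint distribution over them. \citet{Yamazaki14} measured the quality of the answer by its Kullback-Leibler divergence from the true conditional distribution, divided by the number $n$ of data. In the regular case, with the label assignment fixed, he showed that the error is $c/n+o(1/n)$, where $c$ is
\begin{align}
\cML=\frac12\Tr[(I_{XY}-I_X)I_X^{-1}],\qquad
\cB=\frac12\ln\det[I_{XY}I_X^{-1}] \label{eq:two}
\end{align}
for the maximum likelihood (ML) and the Bayes methods, respectively. Here $I_{XY}$ and $I_X$ are the Fisher information matrices of the complete and the observable data. The second coefficient is the smaller one, and the difference is large when the clusters overlap. Later studies treated redundant models \citep{Yamazaki16} and showed that the two methods are equally accurate for a single label \citep{Yamazaki15}.

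The advantage of the Bayes method therefore lies in the dependence among the labels, and this is what tractable approximations simplify. The variational Bayes (VB) method \citep{Attias99} makes the labels independent. Structured approximations keep a tree or another sparse graph \citep{ChowLiu68,SaulJordan96}. Parallel samplers draw many labels at once as if they were independent \citep{Lavenant25}. \citet{Yamazaki14} anticipated a trade-off between cost and accuracy, and he conjectured that VB is less accurate than the Bayes method. To our knowledge, the trade-off has not been quantified. Doing so requires lower bounds for every method with a given structure, however it is fitted.

\begin{table}[t]
\centering
\caption{Smallest coefficient of $1/n$ for each structure of the estimated distribution}
\label{tab:summary}
\small
\begin{tabular}{|l|c|c|}
\hline
Structure & Coefficient & Theorem\\
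\hline
Markov random field, $o(n^2)$ edges & $\cML$ & \ref{th:mrf}\\
\hline
Bayesian network, $o(n^2)$ edges & $\cML$ & \ref{th:bn}\\
\hline
Data-independent graph, treewidth $\alpha n$ & $c(\alpha)$ in Eq.~\ref{eq:calpha} & \ref{th:dense}\\
\hline
$R$ adaptive rounds & $c_R$ in Eq.~\ref{eq:cR} & \ref{th:rounds}\\
\hline
No restriction & $\cB$ & \ref{th:dense} with $\alpha=1$\\
\hline
\end{tabular}
\end{table}

This paper gives such bounds, together with methods that attain them. Table~\ref{tab:summary} lists the results. There are three contributions:
(1) no directed or undirected graphical model on the labels with $o(n^2)$ edges improves on $\cML$;
(2) the optimal coefficient and an optimal graph are determined for dense Bayesian networks, which shows that the order $n^2$ is sharp;
(3) the optimal coefficient is determined for every number of parallel rounds.
The undirected case of the first item is the main result. There the potentials may involve any number of labels and may be unbounded, and the error does not split into a sum over the nodes.

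Section~\ref{sec:structures} describes the structures, and Section~\ref{sec:def} defines them and the optimal coefficient. The theorems are stated in Section~\ref{sec:analysis}. Section~\ref{sec:disc} compares them with one another and with earlier work, and Section~\ref{sec:conc} concludes.

\section{Structured Estimations of Latent Variables}
\label{sec:structures}

This section explains where the dependence among the labels comes from and how it can be restricted.

Let $x$ be the observable variable and $y\in\{1,\dots,K\}$ the latent one. The pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from $p(x,y|w)$, where the parameter $w$ lies in an open set $W\subset\mathbb{R}^d$. We observe $X^n=(x_1,\dots,x_n)$ and estimate the joint distribution of $Y^n=(y_1,\dots,y_n)$. This is the Type-I problem of \citet{Yamazaki14}. The target is
\begin{align*}
p(Y^n|X^n,w)=\prod_{i=1}^n p(y_i|x_i,w).
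\end{align*}
The ML method substitutes an estimate for $w$, so its output is a product. The Bayes method averages the product over the posterior of $w$. Although the target has no dependence, the average has correlations of order $1/n$ between pairs of labels. They express the fact that an error in the parameter affects all the labels together.

One way to restrict the dependence is to draw a graph on the $n$ labels and to allow interactions only along its edges. The graph may be undirected or directed. These are different restrictions: a sparse undirected graph can have treewidth of order $n$, and a directed graph with $n-1$ edges can have a complete moral graph. Another way is to restrict the time needed for sampling. The labels are then produced in a few rounds, and those of one round are drawn independently given the earlier rounds.

\section{Formal Definitions of the Methods and the Optimal Accuracy}
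\label{sec:def}

This section states the conditions on the model, the classes of methods and the criterion of optimality.

We assume that $p(x,y|w)$ is positive and three times continuously differentiable in $w$, and that the following conditions hold at each $w^*\in W$.
\begin{description}
\item[(A1)] The Fisher information matrix $I_X$ of $p(x|w)$ at $w^*$ is positive definite.
\item[(A2)] There are a ball $N$ around $w^*$ and a function $M(x)\ge1$ that bounds the $w$-derivatives of orders one to three of $\ln p(x|w)$ and $\ln p(y|x,w)$, for all $y$ and all $w\in N$. Moreover, $\int M(x)^k\sup_{w\in N}p(x|w)dx<\infty$ for every $k$.
\end{description}
Gaussian mixtures with positive weights and distinct components satisfy these conditions with a polynomial $M$.

Unless stated otherwise, all quantities are evaluated at $w^*$. The information in the label of a point $x$ is
\begin{align*}
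J(x)=\sum_{y=1}^K p(y|x,w^*)\,\nabla\ln p(y|x,w^*)\,\nabla\ln p(y|x,w^*)^\top .
\end{align*}
Its mean is $J=E[J(x)]=I_{XY}-I_X$. Let $\lambda_1\ge\dots\ge\lambda_d\ge1$ be the eigenvalues of $I_{XY}I_X^{-1}$, and let $r$ be the rank of $J$. We assume $r\ge1$, since all the coefficients vanish otherwise.

A \emph{method} assigns a distribution $Q(Y^n|X^n)$ to each $n$ and $X^n$. Its error function is
\begin{align*}
D(n,w)=\frac1n\int p(X^n|w)\sum_{Y^n}p(Y^n|X^n,w)\ln\frac{p(Y^n|X^n,w)}{Q(Y^n|X^n)}\,dX^n .
\end{align*}
A method may use an independent random seed. In that case the divergence is computed for each seed and then averaged.

\begin{definition}[The Markov random field method]
The method chooses an undirected graph on $\{1,\dots,n\}$, which may depend on $X^n$. For every nonadjacent pair $i\ne j$, the labels $y_i$ and $y_j$ are conditionally independent under $Q(\cdot|X^n)$ given all the other labels.
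\end{definition}
This covers every normalized product of nonnegative functions on the cliques of the graph.

\begin{definition}[The Bayesian network method]
The method chooses a directed acyclic graph, which may depend on $X^n$. With $A_i$ the set of parents of $i$ and $Y_A=(y_j)_{j\in A}$, its output is
\begin{align}
Q(Y^n|X^n)=\prod_{i=1}^nQ_i(y_i|X^n,Y_{A_i}), \label{eq:seq}
\end{align}
where the conditional distributions $Q_i$ are arbitrary.
\end{definition}

\begin{definition}[The $R$-round method]
In round $l=1,\dots,R$, the method chooses a set $B_l$ of unused indices and a product distribution for $Y_{B_l}$. Both may depend on $X^n$ and on the labels of the earlier rounds. The sets $B_1,\dots,B_R$ cover all the indices.
\end{definition}
The output again has the form of Eq.~\ref{eq:seq}, with $A_i=B_1\cup\dots\cup B_{l-1}$ for $i\in B_l$. The sets $A_i$ may now depend on the labels.

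The method that always outputs $p(Y^n|X^n,w^*)$ has no error at $w^*$. A lower bound must therefore involve the neighboring parameters, as in local asymptotic minimax theory \citep{vdVaart98}.

\begin{definition}[The optimal coefficient]
A class of methods has the optimal coefficient $c$ at $w^*$ if the following two statements hold.
\begin{description}
\item[(L)] Every method in the class satisfies, for every $\delta>0$,
\begin{align*}
\liminf_{n\to\infty}\sup_{|w-w^*|\le\delta}nD(n,w)\ge c.
\end{align*}
\item[(U)] For every $\eta>0$, there are a method in the class and $\delta>0$ such that
\begin{align*}
\limsup_{n\to\infty}\sup_{|w-w^*|\le\delta}nD(n,w)\le c+\eta.
\end{align*}
\end{description}
\end{definition}
The methods may be tailored to a small ball around $w^*$. This fixes the label assignment and removes label switching from the problem.

\section{Asymptotic Analysis of the Optimal Error}
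\label{sec:analysis}

This section states the main results. All the proofs are collected in the appendix.

\subsection{Errors of the Graphical Methods}

\begin{theorem}[The optimal error of sparse Markov random fields]
\label{th:mrf}
The Markov random field methods with $o(n^2)$ edges have the optimal coefficient $\cML$.
\end{theorem}

\begin{theorem}[The optimal error of sparse Bayesian networks]
\label{th:bn}
The Bayesian network methods with $o(n^2)$ edges have the optimal coefficient $\cML$.
\end{theorem}

Thus a graph in which every label has $n/\ln n$ neighbors is asymptotically no better than the empty graph.

The reason for Theorem~\ref{th:mrf} is as follows. Let $Z$ be the normalized sum of the scores of the labels. Relative to the true distribution, the log-density of the Bayes output is asymptotically quadratic in $Z$, and that of a plug-in output is affine. A missing edge makes a mixed second difference of $\ln Q$ vanish. We sum these identities over all the missing edges and obtain, in the limit, a differential equation that forces the part of the log-density explained by $Z$ to be affine. The difficulty is that a bounded error controls the log-density only in $L^1$, so rare label assignments cannot be neglected. The proof therefore uses test functions that are exactly orthogonal to the log-density and that converge uniformly over all the assignments.

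We turn to graphs with order $n^2$ edges. For $0\le\alpha\le1$, let $K_\alpha=\alpha I_{XY}+(1-\alpha)I_X$ and
\begin{align}
c(\alpha)=\frac12\ln\det[K_\alpha I_X^{-1}]+\frac{1-\alpha}{2}\Tr[JK_\alpha^{-1}]. \label{eq:calpha}
\end{align}
This function decreases strictly from $c(0)=\cML$ to $c(1)=\cB$. When $r=1$, we can write $J(x)=\rho(x)J$ with a scalar function $\rho$, and we define
\begin{align*}
\ell(\alpha)=\max\{E[a(x)\rho(x)]:\ 0\le a(x)\le1,\ E[a(x)]\le\alpha\}.
\end{align*}
It is the share of $J$ held by the most informative fraction $\alpha$ of the labels.

\begin{theorem}[The optimal error of dense graphs]
\label{th:dense}
Let $0<\alpha\le1$, and consider (a) Bayesian networks with at most $(\alpha-\alpha^2/2)n^2$ edges, (b) Bayesian networks with at most $\alpha n$ parents per node, and (c) Markov random fields of treewidth at most $\alpha n$.
\begin{enumerate}
\item If the graph is independent of the data, each of the three classes has the optimal coefficient $c(\alpha)$.
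\item If the graph may depend on the data and $r=1$, the classes (b) and (c) have the optimal coefficient $c(\ell(\alpha))$.
\end{enumerate}
\end{theorem}

An optimal graph consists of a pilot set of about $\alpha n$ labels that are joined to one another and to all the remaining labels. It has at most $\alpha n^2$ edges, and $c(\alpha)<\cML$ for every $\alpha>0$. Hence $o(n^2)$ cannot be replaced by any positive multiple of $n^2$ in Theorems~\ref{th:mrf} and~\ref{th:bn}. At $\alpha=1$ there is no restriction, and we recover the expected fact that no method improves on $\cB$.

\subsection{Errors of the Parallel Methods}

Let $a=(a_1(x),\dots,a_R(x))$ be a probability vector depending measurably on $x$, and put $J_l=E[a_l(x)J(x)]$. We define
\begin{align}
c_R=\inf_a\ \frac12\sum_{l=1}^R\Tr\big[J_l(I_X+J_1+\dots+J_{l-1})^{-1}\big]. \label{eq:cR}
\end{align}

\begin{theorem}[The optimal error in $R$ rounds]
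\label{th:rounds}
The $R$-round methods have the optimal coefficient $c_R$. It is approached by choosing all the sets $B_l$ from $X^n$ and the seed, and refitting the maximum likelihood estimator after each round.
\end{theorem}

In particular, adapting the schedule to the drawn labels brings no gain. The next corollary bounds $c_R$ in terms of the eigenvalues alone.

\begin{corollary}
\label{cor:root}
For every $R\ge1$,
\begin{align*}
\frac R2\sum_{j=1}^d\big(\lambda_j^{1/R}-1\big)\ \le\ c_R\ \le\ \frac{\lambda_1^{1/R}-1}{\ln\lambda_1^{1/R}}\;\cB .
\end{align*}
The two bounds coincide if $\lambda_1=\dots=\lambda_r$, and hence whenever $r=1$. In every case, $c_R-\cB$ has the exact order $1/R$.
\end{corollary}

The lower bound equals $\cML$ at $R=1$ and tends to $\cB$ as $R\to\infty$. The two formulas in Eq.~\ref{eq:two} are thus the ends of one family.

\subsection{Errors at a Fixed Parameter}

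The lower bounds do not come from a few unfavorable parameters.

\begin{corollary}
\label{cor:ae}
Take a method in any of the classes above, and let $c_{\rm opt}(w)$ be the optimal coefficient of the class at $w$. For Lebesgue almost every $w\in W$ to which the corresponding theorem applies,
\begin{align*}
\limsup_{n\to\infty}nD(n,w)\ge c_{\rm opt}(w).
\end{align*}
In particular, the VB method with any prior satisfies $\limsup_n nD(n,w)\ge\cML>\cB$ at almost every $w$ where $I_{XY}\ne I_X$.
\end{corollary}

This confirms the conjecture of \citet{Yamazaki14} in the sense stated. VB corresponds to the empty graph, which is the easiest case. The theorems show that the same loss remains after any sparse set of interactions is added.

\section{Discussion}
\label{sec:disc}

\subsection{Comparison among the Structures}

Consider a mixture of two known densities with an unknown mixing ratio, so that $d=r=1$. Table~\ref{tab:numbers} shows the coefficients when the components overlap so much that $\lambda_1=100$. A sparse graph leaves the error more than twenty times as large as that of the Bayes method, whereas a second round removes most of the difference. In general, for $r=1$, the second round lowers the coefficient from $(\lambda_1-1)/2$ to $\sqrt{\lambda_1}-1$. The method draws a fraction $1/(1+\sqrt{\lambda_1})$ of the labels, refits the parameter as if they had been observed, and then draws the others. It needs no integration over the parameter.

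\begin{table}[t]
\centering
\caption{Optimal coefficients for $d=1$ and $\lambda_1=100$}
\label{tab:numbers}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\cML$ & $c(0.01)$ & $c(0.1)$ & $c_2$ & $c_3$ & $c_{10}$ & $\cB$\\
\hline
49.5 & 25.0 & 5.28 & 9.00 & 5.46 & 2.92 & 2.30\\
\hline
\end{tabular}
\end{table}

The first term of $c(\alpha)$ is the total Bayes error on $\alpha n$ labels, which is the Type-II$'$ problem of \citet{Yamazaki14}. The second term is the plug-in error on the other labels after the pilot set has been used.

\subsection{Graphs with an Auxiliary Node}

In Theorems~\ref{th:mrf} and~\ref{th:bn}, the nodes of the graph are the labels themselves. The following example shows that this condition cannot be dropped.

\begin{theorem}[The effect of one auxiliary bit]
\label{th:bit}
There are $\delta>0$ and a method whose output is a mixture of two product distributions such that
\begin{align*}
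\limsup_{n\to\infty}\sup_{|w-w^*|\le\delta}nD(n,w)<\cML .
\end{align*}
\end{theorem}

This output is the marginal of a star with $n$ edges and a binary center. It is more accurate than every graphical model with $o(n^2)$ edges on the labels. The number of edges is therefore a measure of representation rather than of running time, and an inexpensive method should share a global quantity among the labels. Centers with more states lead to the approximation of a normal distribution by finite normal mixtures, which is studied by \citet{Ma24}.

\subsection{Relation to Other Studies}

For unrestricted methods, the optimality of Bayes mixtures under the logarithmic loss is classical \citep{Clarke90}, and its conditional version is studied by \citet{Sweeting06}. Our reduction to a normal local prior is standard \citep{vdVaart98}. Lower bounds outside a null set of parameters are familiar from \citet{Rissanen84}.

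\citet{Jain18} prove lower bounds for broad variational families by constructing Ising models that defeat the given family. \citet{Zhong25} bound the mean-field error in high-dimensional latent-variable models. Both use the divergence in the opposite direction. In our problem the model is given, the total divergence stays bounded, and the question is its exact constant. The approximate independence of small sets of coordinates \citep{Diaconis80} suggests Theorem~\ref{th:bn}, but it does not control a normalized product of overlapping potentials. The leave-two-out test function in the proof of Theorem~\ref{th:mrf} is modeled on the leave-one-out argument of Stein's method \citep{Stein72}.

The closest work to Theorem~\ref{th:rounds} concerns parallel sampling from a given distribution. \citet{Lavenant25} and \citet{Chen25} express the error of a random-order schedule as the error of a Riemann sum and optimize the block sizes. Our schedule in Corollary~\ref{cor:root} is of that kind. \citet{Wen26} decompose the error of value-adaptive schedules over the rounds. \citet{Wu26} obtains exact constants for a uniform mixture of Bernoulli sequences, which is close to our scalar case. Theorem~\ref{th:rounds} treats general regular models and optimizes over all the schedules and conditional distributions at once. The labels differ in the size and the direction of their information, so the answer is a problem of optimal design.

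\section{Conclusions}
\label{sec:conc}

We have determined how far the accuracy of latent-variable estimation can be improved under several restrictions on the estimated distribution. The coefficient of the maximum likelihood method is optimal for all graphical models on the labels with $o(n^2)$ edges. Dense networks and parallel rounds give exact trade-offs that end at the coefficient of the Bayes method. We have not determined the coefficient of general Markov random fields at a positive edge density, nor that of dense data-dependent networks beyond the second part of Theorem~\ref{th:dense}.

\appendix
\section*{Appendix}

We first prove three lemmas and then the theorems and the corollaries. The letter $C$ denotes constants, $|\cdot|$ is the Euclidean norm of a vector or a matrix, and $M_i=M(x_i)$. The seed of a randomized method is regarded as a part of $X^n$.

\subsection*{Preliminary Lemmas}

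We prove (L) in the following stronger form:
\begin{align}
\liminf_{n\to\infty}\sup_{w\in\Omega}nD(n,w)\ge c \label{eq:strong}
\end{align}
for every measurable set $\Omega$ that has Lebesgue density one at $w^*$.

Fix such an $\Omega$ and $0<s<1$, and write $w=w^*+h/\sqrt n$. As the prior of $h$, take $\mathcal N(0,\frac{s}{1-s}I_X^{-1})$ conditioned on $|h|\le n^{1/10}$ and $w\in\Omega$. The indicator of this condition tends to one in measure on bounded sets. Let $\pi_n$ be the posterior density of $h$ given $X^n$. Let $P_h$ be the distribution $p(Y^n|X^n,w)$, and let $E_h$ be its expectation. The posterior risk is
\begin{align*}
\mathcal R_n=\int\KL(P_h\|Q)\,\pi_n(h)\,dh .
\end{align*}
For $A\subset\{1,\dots,n\}$, define
\begin{gather*}
S_A=\frac1{\sqrt n}\sum_{i\in A}\nabla\ln p(y_i|x_i,w^*),\qquad
H_A=-\frac1n\sum_{i\in A}\nabla^2\ln p(y_i|x_i,w^*),\\
G_A=\frac1n\sum_{i\in A}J(x_i).
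\end{gather*}
The subscript is omitted when $A$ contains all the indices. For a fixed $A$, we have $E_0[S_A]=0$ and $E_0[H_A]=G_A$.

We call a deterministic sequence of data sets, with sizes $n\to\infty$, \emph{regular} if
\begin{gather}
\frac1n\sum_iM_i^4=O(1),\qquad \frac1{\sqrt n}\sum_i\nabla\ln p(x_i|w^*)=O(1),\label{eq:reg1}\\
-\frac1n\sum_i\nabla^2\ln p(x_i|w^*)\to I_X,\qquad G\to J.\label{eq:reg2}
\end{gather}
Along such a sequence, (A2) gives, uniformly in $A$ and $Y^n$,
\begin{align}
\sum_{i\in A}\ln\frac{p(y_i|x_i,w)}{p(y_i|x_i,w^*)}=h^\top S_A-\frac12h^\top H_Ah+O\Big(\frac{|h|^3}{\sqrt n}\Big),\qquad H_A=O(1). \label{eq:lan}
\end{align}
The Taylor expansion at $w$ also gives $\KL(P_h\|P_0)\le C|h|^2$. We will use the following consequence of the inequality $P(\mathcal E)\ln\{1/P'(\mathcal E)\}\le\KL(P\|P')+\ln2$. If $\KL(P\|P')$ stays bounded, then $P$ is contiguous to $P'$, so the relations $o_p(1)$ and $O_p(1)$ pass from $P'$ to $P$.

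\begin{lemma}
\label{lem:reduce}
(a) Every regular sequence has a subsequence along which $\pi_n$ converges in $L^1$ to a normal density with covariance $sI_X^{-1}$.

(b) Let $c_n(X^n)$ satisfy $c_n\ge c-o_p(1)$ under $w^*$. Suppose that, for every $s$, $\liminf(\mathcal R_n-sc_n)\ge0$ along every regular sequence. Then Eq.~\ref{eq:strong} holds.
\end{lemma}

\noindent{\bf Proof.}
(a) Choose a subsequence along which the second quantity in Eq.~\ref{eq:reg1} converges. On $|h|\le n^{1/10}$, the log-likelihood of $X^n$ differs from its quadratic Taylor polynomial by $O(n^{-1/5})$. The precisions of the prior and the likelihood add up to $I_X/s+o(1)$. Dominated convergence gives the claim.

(b) The divergence of $p(X^n|w)$ from $p(X^n|w^*)$ is at most $C|h|^2$, and the priors are tight. Hence the marginal distribution of $X^n$ is contiguous to $p(X^n|w^*)$. Let $\eta>0$. Consider the event on which the quantities in Eq.~\ref{eq:reg1} are bounded by a large constant, those in Eq.~\ref{eq:reg2} are within $n^{-1/4}$ of their limits, and $c_n\ge c-\eta$. For large $n$, its marginal probability is at least $1-\eta$. For large $n$, we also have $\mathcal R_n\ge sc_n-\eta$ on the whole event, since otherwise we could select a regular sequence that violates the assumption. As $\mathcal R_n\ge0$, its mean is at least $(1-\eta)(sc-2\eta)$. This mean is the prior average of $nD(n,w)$, which does not exceed the supremum over $\Omega$. Finally, let $\eta\to0$ and $s\to1$.
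{\bf (End of Proof)}

\begin{lemma}
\label{lem:seq}
For a Bayesian network method or an $R$-round method, define
\begin{align*}
\Phi=\frac1{2n}\sum_{i=1}^n\Tr\big[J(x_i)(I_X+G_{A_i})^{-1}\big].
\end{align*}
If $\min_{Y^n}\Phi\ge c-o_p(1)$ under $w^*$, then Eq.~\ref{eq:strong} holds.
\end{lemma}

\noindent{\bf Proof.}
We verify the assumption of Lemma~\ref{lem:reduce}(b) with $c_n=\min_{Y^n}\Phi$. Fix a regular sequence, and let $\mathcal F_i$ be generated by $(A_i,Y_{A_i})$. In both methods $i\notin A_i$, the event $\{A_i=A\}$ is determined by $Y_A$, and $Q_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_i$, the labels outside $A_i$ therefore keep their product distribution under every $P_h$. Writing $p_i^h=p(\cdot|x_i,w)$, we obtain
\begin{align*}
\mathcal R_n=\sum_i\mathcal R_{n,i},\qquad
\mathcal R_{n,i}=\int E_h[\KL(p_i^h\|Q_i)]\,\pi_n(h)\,dh,
\end{align*}
and also
\begin{align*}
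S_{A_i}=E_0[S|\mathcal F_i],\qquad H_{A_i}-G_{A_i}=E_0[H-G|\mathcal F_i].
\end{align*}
By Jensen's inequality, these two variables have second moments $O(1)$ and $O(1/n)$ under $P_0$.

Fix $m$, and let $i=i(n)$ be any sequence of indices with $M_i\le m$. By contiguity, $S_{A_i}=O_p(1)$ and $H_{A_i}-G_{A_i}=o_p(1)$ under $\bar P=\int P_h\pi_n(h)dh$. The posterior of $h$ given $\mathcal F_i$ is proportional to $\pi_n(h)\prod_{j\in A_i}p_j^h(y_j)$. By Eq.~\ref{eq:lan} and the argument of Lemma~\ref{lem:reduce}(a), it is within $o_p(1)$ in $L^1$ of a normal density with mean $O_p(1)$ and covariance
\begin{align*}
V_i=(I_X/s+G_{A_i})^{-1}\succeq s(I_X+G_{A_i})^{-1}.
\end{align*}
Let $\nu$ be the restriction of this posterior to $|h|\le T$, and let $\bar h$ be its barycenter. On this ball, uniformly in $y$,
\begin{align*}
p_i^h(y)=p_i^0(y)\{1+n^{-1/2}h^\top\nabla\ln p(y|x_i,w^*)+O(1/n)\}.
\end{align*}
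The integral $\int\KL(p_i^h\|Q_i)d\nu$ is smallest when $Q_i$ is the normalized $\nu$-average of $p_i^h$, and this average has the same expansion with $\bar h$ in place of $h$. Consequently,
\begin{align*}
n\int\KL(p_i^h\|Q_i)\,d\nu\ge\frac12\int(h-\bar h)^\top J(x_i)(h-\bar h)\,d\nu-O(n^{-1/2}).
\end{align*}
Take the expectation under $\bar P$, let $n\to\infty$, and then let $T\to\infty$. Since $J(x_i)$ and $V_i$ are bounded, we get
\begin{align*}
n\mathcal R_{n,i}\ge\frac12E_{\bar P}\Tr[J(x_i)V_i]-o(1).
\end{align*}
The sequence $i(n)$ was arbitrary, so this bound is uniform over the indices with $M_i\le m$. The other indices contribute at most $Cn^{-1}\sum_{M_i>m}M_i^2\le C/m^2$ to $\Phi$. Thus $\mathcal R_n\ge sc_n-C/m^2-o(1)$, and we let $m\to\infty$.
{\bf (End of Proof)}

\medskip
The last lemma supplies the upper bounds. Assign each index $i$ independently to round $l$ with probability $a_{i,l}(x_i)$; these functions may depend on $n$. Let $\hat w_l$ maximize
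\begin{align*}
\sum_{i=1}^n\ln p(x_i|w')+\sum_{i\in B_1\cup\dots\cup B_{l-1}}\ln p(y_i|x_i,w')
\end{align*}
over $|w'-w^*|\le\delta_0$, and use $Q_i=p(\cdot|x_i,\hat w_l)$ for $i\in B_l$. We call this the \emph{refitting method}.

\begin{lemma}
\label{lem:refit}
Suppose that $n^{-1}\sum_iE[a_{i,l}(x)J(x)]\to J_l$ for each $l$. If $\delta_0$ is small and $\delta\le\delta_0/2$, then, uniformly in $|w-w^*|\le\delta$, the refitting method satisfies
\begin{align*}
nD(n,w)=\frac12\sum_{l=1}^R\Tr\big[J_l(I_X+J_1+\dots+J_{l-1})^{-1}\big]+O(\delta)+o(1).
\end{align*}
\end{lemma}

\noindent{\bf Proof.}
Fix $l$. The objective function is a sum of $n$ independent terms. Under $w$, its gradient $U$ at $w$ has mean zero and covariance $n\tilde I$, and its Hessian at $w$ has mean $-n\tilde I$. By (A2),
\begin{align*}
\tilde I=I_X+J_1+\dots+J_{l-1}+O(\delta)+o(1).
\end{align*}
Apply the eighth-moment inequality for independent sums to this Hessian and to $\sum_iM_i$, which bounds the third derivatives. For small $\delta_0$, outside an event of probability $O(n^{-4})$, the Hessian is at most $-nI_X/2$ on the whole ball. In that case $|\hat w_l-w|\le C|U|/n$. It follows that $\hat h=\sqrt n(\hat w_l-w)$ has a bounded eighth moment. The maximizer is interior with probability tending to one, so the likelihood equation gives $\hat h=\tilde I^{-1}U/\sqrt n+o_p(1)$.

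The contribution of round $l$ to $nD(n,w)$ is the mean of
\begin{align*}
\sum_{i\in B_l}\KL\big(p(\cdot|x_i,w)\,\|\,p(\cdot|x_i,\hat w_l)\big)
=\frac12\hat h^\top\{J_l+O(\delta)+o_p(1)\}\hat h+o_p(1).
\end{align*}
The left-hand side is at most $C|\hat h|^2n^{-1}\sum_iM_i$, which is bounded in $L^2$. Its mean is therefore $\frac12\Tr[J_l\tilde I^{-1}]+O(\delta)+o(1)$. All the estimates are uniform in $w$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:mrf}}

Lemma~\ref{lem:refit} with $R=1$ gives (U) with the empty graph. For (L), by Lemma~\ref{lem:reduce}(b), it suffices to show $\liminf\mathcal R_n\ge s\cML$ along every regular sequence. We may pass to subsequences. We assume that $\mathcal R_n$ is bounded and that $\pi_n$ converges in $L^1$ and almost everywhere. Since $P_h$ is positive, so is $Q$. Put $f=\ln(Q/P_0)$. For each nonadjacent pair $i\ne j$, the conditional independence gives
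\begin{align}
f=(\text{a function free of }y_i)+(\text{a function free of }y_j). \label{eq:markov}
\end{align}

\paragraph{Step 1: a cutoff.}
Choose an $r\times d$ matrix $\Lambda$ with $\Lambda^\top\Lambda=J$. Outside a null set of $x$, which we discard, the scores of the labels lie in the range of $J$. Thus
\begin{align*}
n^{-1/2}\nabla\ln p(y_i|x_i,w^*)=\Lambda^\top\xi_i
\end{align*}
for vectors $\xi_i\in\mathbb R^r$, which are independent and centered under $P_0$. Put $Z=\sum_i\xi_i$. Its covariance $V$ tends to the identity matrix. Let $\mu_i=CM_i/\sqrt n$, where $C$ is so large that, for every value of $y_i$, $|\xi_i|\le\mu_i$ and the $i$th term of $H$ has norm at most $\mu_i^2$. Then $\sum_i\mu_i^2=O(1)$ and $\sum_i\mu_i^4=O(1/n)$. By the central limit theorem, $Z$ converges in law under $P_0$ to the standard normal distribution, whose density we denote by $\gamma$.

Let $\Gamma_{ij}=1$ if $i=j$ or if $i$ and $j$ are adjacent, and let $\Gamma_{ij}=0$ otherwise. Define
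\begin{align*}
e_j^2=\sum_i\Gamma_{ij}\mu_i^2\mu_j^2,\qquad \varepsilon^2=\sum_je_j^2,\qquad b_i=\sum_j\Gamma_{ij}\xi_j .
\end{align*}
The Cauchy-Schwarz inequality and the sparsity of the graph give
\begin{align*}
\sum_i\mu_i^4\le\varepsilon^2\le\Big(\sum_{i,j}\Gamma_{ij}\Big)^{1/2}\sum_i\mu_i^4\to0 .
\end{align*}
We use three statistics:
\begin{align*}
T_1=\sum_{i,j}\Gamma_{ij}\xi_i\xi_j^\top-V,\quad
T_2=\Big(\sum_i\xi_i\xi_i^\top-V,\ H-G\Big),\quad
T_3=\sum_i\mu_i^2|b_i|^2 .
\end{align*}
By independence, $E_0|T_1|^2$, $E_0|T_2|^2$ and $E_0T_3$ are $O(\varepsilon^2)$. Hence
\begin{align*}
t'=(\varepsilon^{-1/4}T_1,\ \varepsilon^{-1/4}T_2,\ \varepsilon^{-1}T_3)
\end{align*}
tends to zero in $P_0$-probability. Fix a smooth function $0\le\kappa\le1$ that is supported in the unit ball and equals one near the origin. The cutoff $\chi=\kappa(t')$ tends to one in $P_0$-probability.

\paragraph{Step 2: a test function orthogonal to $f$.}
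Fix a unit vector $v\in\mathbb R^r$ and a smooth function $\phi$ on $\mathbb R^r$ with compact support. Put $\zeta_i=v^\top\xi_i$, $t=(Z,t')$ and $F(t)=\phi(Z)\kappa(t')$. Let $t^i$ be the value of $t$ after $\xi_i$ and the $i$th term of $H$ are replaced by zero, the constants $V$, $G$ and $\mu_j$ being unchanged. Let $t^{ij}$ be the value after this is done for both $i$ and $j$. Define
\begin{align*}
g=\sum_{i,j}(1-\Gamma_{ij})\,\zeta_i\zeta_j\,F(t^{ij}).
\end{align*}
The factor $F(t^{ij})$ is free of $y_i$ and $y_j$. The $(i,j)$ term therefore has mean zero when we sum over $y_i$ alone, and also when we sum over $y_j$ alone. By Eq.~\ref{eq:markov},
\begin{align}
E_0[fg]=0. \label{eq:null}
\end{align}
We claim that $g$ vanishes when $Z$ is outside a fixed bounded set, and that
\begin{align}
\max_{Y^n}\Big|g-\chi\,\frac{\partial_v^2(\gamma\phi)}{\gamma}(Z)\Big|\to0, \label{eq:uniform}
\end{align}
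where $\partial_v$ is the derivative in the direction $v$.

Let $\Delta_i$ denote the difference caused by deleting $i$; for example, $\Delta_it=t-t^i$. We have $\Delta_iZ=\xi_i$. Note that $\sqrt{T_3}$ is the norm of a sum of $n$ vectors, the $j$th of which is $(\mu_i\Gamma_{ij}\xi_j)_i$ and has norm at most $e_j$. It follows that
\begin{align*}
|\Delta_iT_1|\le2\mu_i|b_i|+\mu_i^2,\qquad
|\Delta_iT_2|\le2\mu_i^2,\qquad
|\Delta_iT_3|\le2e_i\sqrt{T_3}+e_i^2 .
\end{align*}
If $\Gamma_{ij}=0$, then $\Delta_i\Delta_j$ annihilates $Z$, $T_1$ and $T_2$, and $|\Delta_i\Delta_jT_3|\le2e_ie_j$.

Both terms in Eq.~\ref{eq:uniform} vanish unless the support of $F$ contains $t$ or some $t^{ij}$ with $\Gamma_{ij}=0$. We consider only such $Y^n$; all the following estimates are uniform over them. For large $n$, we have $\sqrt{T_3}\le\sqrt\varepsilon+2\varepsilon\le2\sqrt\varepsilon$. The bounds above then yield
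\begin{align}
\Big(\sum_i|\Delta_it'|^2\Big)^{1/2}=O(\varepsilon^{1/4}),\qquad
|\Delta_i\Delta_jt|\le\frac{2e_ie_j}{\varepsilon}\le2\varepsilon\quad(\Gamma_{ij}=0). \label{eq:flat}
\end{align}
Thus $\max_i|\Delta_it|\to0$ and $\sum_i|\Delta_it|^2=O(1)$, and $t$ is within $o(1)$ of the support of $F$. In particular $Z$ is bounded, which proves the first claim, and $T_1,T_2\to0$. Furthermore,
\begin{align}
\sum_i\zeta_i\xi_i\to v,\qquad
\sum_i\mu_i|\Delta_it'|\to0,\qquad
\sum_{\Gamma_{ij}=0}\mu_i\mu_j|\Delta_i\Delta_jt|=O(\varepsilon), \label{eq:sums}
\end{align}
by $T_2\to0$, Eq.~\ref{eq:flat} and the Cauchy-Schwarz inequality.

The identity $F(t^{ij})=F-\Delta_iF-\Delta_jF+\Delta_i\Delta_jF$, where $F=F(t)$, gives
\begin{align*}
g={}&\{(v^\top Z)^2-v^\top(T_1+V)v\}F-2(v^\top Z)\sum_i\zeta_i\Delta_iF\\
&+2\sum_i\zeta_i(v^\top b_i)\Delta_iF+\sum_{\Gamma_{ij}=0}\zeta_i\zeta_j\Delta_i\Delta_jF .
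\end{align*}
Since $F$ is a fixed smooth function with compact support,
\begin{align*}
\Delta_iF&=\nabla F^\top\Delta_it+O(|\Delta_it|^2),\\
\Delta_i\Delta_jF&=\Delta_it^\top\nabla^2F\,\Delta_jt
+O\Big(|\Delta_it||\Delta_jt|\max_k|\Delta_kt|+|\Delta_i\Delta_jt|\Big).
\end{align*}
We now evaluate the four terms of $g$. The first is $\{(v^\top Z)^2-1\}\chi\phi+o(1)$. By Eq.~\ref{eq:sums}, the second is $-2(v^\top Z)\chi\partial_v\phi+o(1)$. The third has absolute value at most $C\sqrt{T_3}(\sum_i|\Delta_it|^2)^{1/2}=o(1)$. In the fourth, Eq.~\ref{eq:sums} allows us to drop the remainder and to replace $\Delta_it$ by $(\xi_i,0)$, with a total error $o(1)$. Adding the pairs with $\Gamma_{ij}=1$ then changes the sum by $O(\varepsilon^2)$, so the fourth term is $\chi\partial_v^2\phi+o(1)$. Because
\begin{align*}
\frac{\partial_v^2(\gamma\phi)}{\gamma}(z)=\{(v^\top z)^2-1\}\phi(z)-2(v^\top z)\partial_v\phi(z)+\partial_v^2\phi(z),
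\end{align*}
Eq.~\ref{eq:uniform} follows.

\paragraph{Step 3: the limit of $f$ is affine.}
As $\mathcal R_n$ is bounded and $\pi_n$ is tight, there is a bounded sequence $h_n$ with $\KL(P_{h_n}\|Q)\le C$. The negative part of $\ln(P_{h_n}/Q)$ has $P_{h_n}$-mean at most one, so $E_{h_n}|\ln(P_{h_n}/Q)|\le C+2$. By Eq.~\ref{eq:lan} and $S=\Lambda^\top Z$, the function $\ln(P_{h_n}/P_0)$ is bounded on $\{|Z|\le T\}$. Hence, for every $T$,
\begin{align}
E_0\big[|f|\,1\{|Z|\le T\}\big]=O(1). \label{eq:L1}
\end{align}
Define signed measures $\sigma_n$ on $\mathbb R^r$ by $\int\omega\,d\sigma_n=E_0[\chi f\omega(Z)]$. By Eq.~\ref{eq:L1}, along a subsequence these integrals converge to $\int\omega\,d\sigma$ for all continuous $\omega$ with compact support, where $\sigma$ is a locally finite signed measure. Eqs.~\ref{eq:null}, \ref{eq:uniform} and \ref{eq:L1} imply
\begin{align*}
\int\gamma^{-1}\,\partial_v^2(\gamma\phi)\,d\sigma=0
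\end{align*}
for all $v$ and $\phi$. The product $\gamma\phi$ ranges over all smooth functions with compact support. So the Hessian of $\gamma^{-1}\sigma$ vanishes in the sense of distributions, and
\begin{align*}
d\sigma=u(z)\gamma(z)dz,\qquad u(z)=u_0+\beta^\top z,
\end{align*}
for some $u_0\in\mathbb R$ and $\beta\in\mathbb R^r$.

\paragraph{Step 4: comparison with a plug-in estimate.}
Fix $h$, and put $\theta=\Lambda h$, $L=P_h/P_0$ and $L_0(z)=\exp(\theta^\top z-|\theta|^2/2)$. We have
\begin{align*}
\KL(P_h\|Q)=E_0[L\ln L-Lf-L+e^f],
\end{align*}
and the integrand is nonnegative. We obtain a lower bound if we multiply it by $\chi\omega(Z)$, where $0\le\omega\le1$ is continuous with compact support, and then use $e^f\ge e^{u(Z)}\{1+f-u(Z)\}$. Wherever $\chi\omega(Z)>0$, we have $H\to J$, so Eq.~\ref{eq:lan} gives $L=L_0(Z)+o(1)$ uniformly there. Step 3 gives the limits of the terms that contain $f$, and Step 1 gives those of the other terms. Thus
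\begin{align*}
\liminf\KL(P_h\|Q)\ge\int\omega\,(L_0\ln L_0-L_0u-L_0+e^u)\,\gamma\,dz .
\end{align*}
Letting $\omega$ increase to one and using $e^x\ge1+x$, we find
\begin{align*}
\liminf\KL(P_h\|Q)\ge\frac{|\theta|^2}2-u_0-\beta^\top\theta-1+e^{u_0+|\beta|^2/2}\ge\frac12|\Lambda h-\beta|^2 .
\end{align*}
Neither $\beta$ nor the subsequence depends on $h$. The limit of $\pi_n$ has covariance $sI_X^{-1}$, so Fatou's lemma gives
\begin{align*}
\liminf\mathcal R_n\ge\frac s2\Tr[\Lambda I_X^{-1}\Lambda^\top]=s\cML .
\end{align*}
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:bn}}

The empty graph gives (U), as before. Put $m_4=n^{-1}\sum_iM_i^4=O_p(1)$. By the Cauchy-Schwarz inequality,
\begin{align*}
|I_X^{-1}-(I_X+G_A)^{-1}|\le C|G_A|\le C(m_4|A|/n)^{1/2}.
\end{align*}
A second application of the same inequality gives
\begin{align*}
\Phi\ge\frac12\Tr[GI_X^{-1}]-Cm_4\Big(\frac1{n^2}\sum_i|A_i|\Big)^{1/2}=\cML-o_p(1).
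\end{align*}
Lemma~\ref{lem:seq} now yields (L).
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:dense}}

We may assume $Q>0$, since the divergence is infinite otherwise. A positive Markov random field of treewidth $k$ factorizes as a Bayesian network with at most $k$ parents per node, by triangulation and a perfect ordering \citep{Lauritzen96}. For $k\le\alpha n$, such a network has at most $kn-k^2/2\le(\alpha-\alpha^2/2)n^2$ edges. Thus (c) is contained in (b), and (b) is contained in (a). Define
\begin{align*}
\psi(t)=\frac12\Tr[J(I_X+tJ)^{-1}]=\frac12\sum_{j=1}^d\frac{\lambda_j-1}{1+t(\lambda_j-1)} .
\end{align*}
This function is convex and strictly decreasing, and $c(\alpha)=\int_0^1\psi(\min\{t,\alpha\})dt$.

For the lower bound in the first part, take a network in (a), number its nodes in a topological order, and put $t_i=|A_i|/n\le i/n$. The graph is independent of the data, so $E|G_{A_i}-t_iJ|^2\le C/n$. We may therefore replace $G_{A_i}$ by $t_iJ$ in $\Phi$, and Chebyshev's inequality then gives $\Phi=n^{-1}\sum_i\psi(t_i)+o_p(1)$. With $\tau_i=\min\{i/n,\alpha\}$, we have
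\begin{align*}
\psi(t_i)\ge\psi(\tau_i)+\psi'(\tau_i)(t_i-\tau_i)\ge\psi(\tau_i)+\psi'(\alpha)(t_i-\tau_i).
\end{align*}
The second inequality holds because either $\tau_i=\alpha$, or $t_i\le\tau_i$ and $\psi'(\tau_i)\le\psi'(\alpha)$. The bound on the edges gives $n^{-1}\sum_i(t_i-\tau_i)\le o(1)$, and $\psi'(\alpha)<0$. Hence $\Phi\ge c(\alpha)-o_p(1)$, and Lemma~\ref{lem:seq} applies.

For the upper bound, take the first $\lfloor\alpha n\rfloor$ indices as the pilot set. Divide them into $R-1$ nearly equal rounds, and put the other indices in the last round. Every factor of the refitting method involves only the pilot set and at most one other label, so the method belongs to (c). By Lemma~\ref{lem:refit}, its coefficient is a Riemann sum for $\int_0^\alpha\psi(t)dt$ plus $(1-\alpha)\psi(\alpha)$. This tends to $c(\alpha)$ as $R\to\infty$.

For the second part, the maximum defining $\ell(\alpha)$ is attained by a threshold rule for $\rho$, randomized at ties. With its threshold $q\ge0$, we have $\ell(\alpha)=q\alpha+E[(\rho-q)_+]$. Every set with $|A|\le\alpha n$ satisfies
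\begin{align*}
\frac1n\sum_{i\in A}\rho(x_i)\le\ell_n,\qquad
\ell_n=q\alpha+\frac1n\sum_{i=1}^n(\rho(x_i)-q)_+=\ell(\alpha)+o_p(1).
\end{align*}
Take a network in (b), and let $U_i=n^{-1}\sum_{k\le i}\rho(x_k)$ in a topological order. Since $\psi$ decreases and $U_n=1+o_p(1)$,
\begin{align*}
\Phi&\ge\sum_i(U_i-U_{i-1})\psi(\min\{U_{i-1},\ell_n\})\\
&\ge\int_0^{U_n}\psi(\min\{t,\ell_n\})dt=c(\ell(\alpha))+o_p(1).
\end{align*}
This proves (L). For (U), take $\alpha'<\alpha$, and select the pilot set by the rule that attains $\ell(\alpha')$. Assign its members uniformly at random to $R-1$ rounds, and proceed as above. For small $\delta$, the pilot set has more than $\alpha n$ members with exponentially small probability. On that event we use the one-round method instead. Its divergence is at most $C\sum_iM_i$, so the replacement adds $o(1)$ to $nD(n,w)$. Finally, let $R\to\infty$ and $\alpha'\to\alpha$, noting that $(\alpha'/\alpha)\ell(\alpha)\le\ell(\alpha')\le\ell(\alpha)$.
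{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:rounds}}

Lemma~\ref{lem:refit} gives (U). Let $\mathcal J$ be the closure of the set of tuples $(J_1,\dots,J_R)$ in Eq.~\ref{eq:cR}. It is compact and convex. Its support function at a tuple of symmetric matrices $(C_1,\dots,C_R)$ is $E[\max_l\Tr[C_lJ(x)]]$. Every partition $B_1,\dots,B_R$ of the indices satisfies
\begin{align*}
\sum_l\Tr[C_lG_{B_l}]\le\frac1n\sum_i\max_l\Tr[C_lJ(x_i)].
\end{align*}
By the law of large numbers, the right-hand side converges in probability to the support function. The convergence is uniform on the unit ball, because the Lipschitz constants are $O_p(1)$. Hence the distance from $(G_{B_1},\dots,G_{B_R})$ to $\mathcal J$ is $o_p(1)$, uniformly over the partitions. The quantity $\Phi$ is the objective function of Eq.~\ref{eq:cR} at this tuple, and that function is uniformly continuous on bounded sets of positive semidefinite tuples. Therefore $\min_{Y^n}\Phi\ge c_R-o_p(1)$, and Lemma~\ref{lem:seq} gives (L).
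{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:root}}

Put $I_l=I_X+J_1+\dots+J_l$ and $T_l=I_l^{1/2}I_{l-1}^{-1/2}$. The product $T=T_R\cdots T_1=I_{XY}^{1/2}I_X^{-1/2}$ has the singular values $s_j(T)=\sqrt{\lambda_j}$. The inequality of \citet{Horn50} states that $\prod_{j\le k}s_j(T)\le\prod_{j\le k}\prod_ls_j(T_l)$ for every $k$, and it implies $\sum_js_j(T)^p\le\sum_j\prod_ls_j(T_l)^p$ for every $p>0$. With $p=2/R$ and the inequality of the arithmetic and geometric means,
\begin{align*}
\sum_j\lambda_j^{1/R}\le\frac1R\sum_l\sum_js_j(T_l)^2=d+\frac1R\sum_l\Tr[J_lI_{l-1}^{-1}].
\end{align*}
This is the lower bound.

For the upper bound, define $t_l$ by $1+t_l(\lambda_1-1)=\lambda_1^{l/R}$, and take the constants $a_l=t_l-t_{l-1}$. The objective function equals $\frac12\sum_{j,l}(q_{jl}-1)$, where
\begin{align*}
q_{jl}=\frac{1+t_l(\lambda_j-1)}{1+t_{l-1}(\lambda_j-1)}\in[1,\lambda_1^{1/R}],\qquad
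\frac12\sum_{j,l}\ln q_{jl}=\cB .
\end{align*}
The bound follows because $(q-1)/\ln q$ is increasing. If $\lambda_1=\dots=\lambda_r$, both bounds equal $rR(\lambda_1^{1/R}-1)/2$. In general, the lower bound is at least $\cB+\sum_j(\ln\lambda_j)^2/(4R)$, and the upper bound is $\cB+O(1/R)$.
{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:ae}}

For a rational number $q$ and an integer $n_0$, let $\Omega$ be the set of $w$ such that $nD(n,w)\le q$ for all $n\ge n_0$. By the Lebesgue density theorem, $\Omega$ has density one at almost all of its points. At each such point, Eq.~\ref{eq:strong} gives $c_{\rm opt}(w)\le q$. There are countably many pairs $(q,n_0)$, which proves the first claim.

In the VB method, the distribution of the labels is proportional to the exponential of an average over $w$ of $\sum_i\ln p(x_i,y_i|w)$. It is a product distribution, so Theorem~\ref{th:bn} applies. Finally, $\cML-\cB=\frac12\sum_j(\lambda_j-1-\ln\lambda_j)$ is positive when $J\ne0$.
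{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:bit}}

Choose $\tau\ne0$ with $J\tau=(\lambda_1-1)I_X\tau$, and put $b^2=\tau^\top J\tau$. Let $\hat w$ and $Q^{\rm ML}$ be the estimator and the output of the refitting method with $R=1$. Define
\begin{align*}
Q=\frac12(Q^++Q^-),\qquad Q^\pm=\prod_ip(y_i|x_i,\hat w\pm\tau/\sqrt n).
\end{align*}
Let $\hat h=\sqrt n(\hat w-w)$, and let $S(w)$ and $J(w)$ denote $S$ and $J$ evaluated at $w$. By (A2) and the proof of Lemma~\ref{lem:refit},
\begin{align*}
\ln\frac{Q^\pm}{Q^{\rm ML}}=\pm\tau^\top\{S(w)-J(w)\hat h\}-\frac12\tau^\top J(w)\tau+o_p(1),
\end{align*}
and the left-hand side is bounded in $L^2$, uniformly in $|w-w^*|\le\delta$. The score $S(w)$ is uncorrelated with the score of $X^n$. As $n\to\infty$ and then $\delta\to0$, the variable $\tau^\top\{S(w)-J(w)\hat h\}$ therefore converges in law to a centered normal variable with variance $\tau^\top(J+JI_X^{-1}J)\tau=\lambda_1b^2$. In the same limit, $\sup_{|w-w^*|\le\delta}nD(n,w)$ tends to
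\begin{align*}
\cML+\frac{b^2}2-E\big[\ln\cosh(b\sqrt{\lambda_1}\,z)\big]=\cML-\frac{\lambda_1-1}2b^2+O(b^4),
\end{align*}
where $z$ is a standard normal variable. This is less than $\cML$ when $\tau$ is small.
{\bf (End of Proof)}

\end{document}
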